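# How Does Influence Error Accumulate? A Two-Step Proof of the TIM Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying Influence Measurement (TIM) estimates the effect of deleting a training point over a window of stochastic gradient descent (SGD). Its main theorem bounds the estimation error for non-convex losses, with a proof in six steps. We give a two-step proof: the distance travelled by the error vector, plus a constant, grows by a bounded factor at each update. We show that: 1) the TIM inequality holds with its original constants under the hypotheses its proof uses, and needs only four of the seven assumptions; 2) the same argument gives a stronger bound, valid for every batch sequence, whose constant factor is optimal; 3) the printed hypotheses differ in three places from those used, and each difference alone makes the printed statement false.

## 1 Introduction

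TIM (Anonymous, n.d.) approximates Leave-One-Out (LOO) retraining by linearizing SGD along one recorded run. Its accuracy guarantee is Theorem B.1 of that paper, which bounds the expected error over a window $[t_1,t_2]$ without convexity or convergence.

The existing proof follows the *size* of the error. It introduces a third parameter trajectory, expands each sample's gradient, takes expectations, unrolls an inhomogeneous recurrence, estimates a geometric series, and adds the errors at the two ends of the window. This occupies Eqs. (30)–(62) of the TIM paper.

We follow the *length of the path* traced by the error. This one scalar controls both quantities that matter. The current error is at most the length travelled so far, and the window error is at most the length travelled inside the window. After adding a constant, the length satisfies a purely multiplicative inequality, so there is no series to sum.

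One qualification is necessary: read literally, Theorem B.1 is false. It restricts two constants to the window although its proof uses them from step 0, and it normalizes one Hessian differently in the statement and in the proof. We prove the theorem with the conventions of its proof.

This paper makes three contributions.

- We give a self-contained two-step proof of the TIM inequality, in a stronger form (Section 4).
- We show that none of the three corrections can be dropped, and that the stronger bound is tight (Section 5).
- We give a replacement bound that holds under the printed hypotheses (Appendix A).

## 2 Related Works

The relevant literature consists of 1) error analyses of trajectory-based influence estimators, and 2) growth estimates for perturbed iterations.

The linearized recursion is due to Hara et al. (2019), who also bound its final error for non-convex losses over one epoch. Wang et al. (2025) use it to study data order, and Deng et al. (2026) classify its sources of error. The window estimator also appears in Xu & Wu (2025), with a six-step error analysis. The closest other work is Shi et al. (2025). They derive an exact error recursion and isolate the term contributed by the deleted point's Hessian when that point is drawn again. They then unroll the recursion into a sum of matrix products to bound the final error. Our Step 1 is their identity in integral form, and our first counterexample exploits the term they identify. Our Step 2 removes the unrolling and the summation, and treats the window directly.

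Majorizing a quantity by a running sum is the classical way to prove Grönwall's inequality (Bellman, 1943; see Clark, 1987, for a discrete version). Hardt et al. (2016) and Schioppa et al. (2023) apply related estimates to the distance between training runs. The device is therefore not new. Our observation is that, when the running sum is the length of the error path, its increments already bound the window errors. No result from these works is assumed below.

## 3 Preliminaries and Problem Formulation

**Preliminaries.** Let the losses $\ell(z_i;\theta)$ be twice differentiable on $\Theta\subseteq\mathbb R^p$, and write $g(z_i;\theta)=\nabla_\theta\ell(z_i;\theta)$. We take $\Theta$ to be convex and to contain the iterates, as the Taylor estimate in the TIM paper implicitly does. Norms are Euclidean for vectors and spectral for matrices. The learning rates $\eta_t\ge0$ are deterministic, and the nonempty batches $S_t$ may have any distribution.

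Fix a point $z_j$. Split each update into the retained gradient and the contribution of $z_j$:

$$F_t(\theta)=\frac1{|S_t|}\sum_{i\in S_t\setminus\{j\}}g(z_i;\theta),\qquad v_t=\mathbf 1_{j\in S_t}\frac{\eta_t}{|S_t|}\,g(z_j;\theta^{[t]}).$$

The SGD and LOO runs share their initial point and follow

$$\theta^{[t+1]}=\theta^{[t]}-\eta_tF_t(\theta^{[t]})-v_t,\qquad \theta_{-j}^{[t+1]}=\theta_{-j}^{[t]}-\eta_tF_t(\theta_{-j}^{[t]}).\tag{1}$$

**Problem Formulation.** TIM estimates the deviation $d_t=\theta_{-j}^{[t]}-\theta^{[t]}$ by

$$\hat d_0=0,\qquad \hat d_{t+1}=(I-\eta_tH^{[t]})\,\hat d_t+v_t,\qquad H^{[t]}=\frac1{|S_t|}\sum_{i\in S_t}\nabla^2\ell(z_i;\theta^{[t]}).\tag{2}$$

The true and estimated influences over a window $0\le t_1<t_2$ are

$$\Delta\theta_{-j}^{[t_1,t_2]}=d_{t_2}-d_{t_1},\qquad \widehat{\Delta\theta}_{-j}^{[t_1,t_2]}=\hat d_{t_2}-\hat d_{t_1}.$$

Eq. (10) of the TIM paper is the second difference with (2) written out. Setting $e_t=d_t-\hat d_t$, the quantity to bound is $\|e_{t_2}-e_{t_1}\|$.

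## 4 Estimation Error Analysis by Path Length

We keep the assumption labels of the TIM paper. Table 1 lists the three places where we follow its proof rather than its statement.

Table 1: Corrections to Theorem B.1. Equation numbers refer to the TIM paper.

| | Item | As printed | As used there and here | Where used |
|---|---|---|---|---|
| (a) | Denominator of $H_{-j}^{[t]}$ in (A4) | $\lvert S_t\setminus\{j\}\rvert$ | $\lvert S_t\rvert$ | Eq. (40) |
| (b) | Steps covered by $M$ in (A6) | from $t_1$ | from $0$ | Eqs. (43), (44), (55) |
| (c) | Steps covered by $\eta_{\max}$ | from $t_1$ | from $0$ | Eqs. (56), (57) |

**Theorem 4.1 (Window Error Bound).** *Suppose that the following hold, with deterministic constants and $M_H>0$, for all $i$, all $0\le t<t_2$, and every batch sequence that can occur:*

*(A2) The Hessian $\nabla^2\ell(z_i;\cdot)$ is $L_H$-Lipschitz on $\Theta$.*

*(A4) $\|H^{[t]}-H_{-j}^{[t]}\|\le\epsilon_H$, where $H_{-j}^{[t]}=\nabla F_t(\theta^{[t]})$.*

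*(A6) $\|d_t\|\le M$.*

*(A7) $\|\nabla^2\ell(z_i;\cdot)\|\le M_H$ on $\Theta$.*

*Put $\tilde B=\frac12L_HM^2+\epsilon_HM$ and $\Gamma_t=\prod_{k<t}(1+\eta_kM_H)$. Then, for every such batch sequence,*

$$\Big\|\Delta\theta_{-j}^{[t_1,t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}\Big\|\le\frac{\tilde B}{M_H}\,(\Gamma_{t_2}-\Gamma_{t_1}).\tag{3}$$

*In particular, with $\eta_{\max}=\max_{t<t_2}\eta_t$, the TIM inequality holds:*

$$\mathbb E\Big\|\Delta\theta_{-j}^{[t_1,t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}\Big\|\le\frac{\tilde B}{M_H}\Big(e^{M_H\eta_{\max}(t_2+1)}+e^{M_H\eta_{\max}(t_1+1)}-2\Big).\tag{4}$$

*Proof.* **Step 1: Length of One Step**

When we subtract the updates in (1) and (2), the term $v_t$ cancels. The fundamental theorem of calculus for $F_t$, with $\hat d_t=d_t-e_t$, then gives

$$e_{t+1}-e_t=\eta_t\int_0^1\Big(H^{[t]}-\nabla F_t(\theta^{[t]}+s\,d_t)\Big)d_t\,\mathrm ds-\eta_tH^{[t]}e_t.$$

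By (A2), (A4) and (A6), the matrix in parentheses has norm at most $\epsilon_H+sL_HM$, so the integral has norm at most $\tilde B$. By (A7),

$$\|e_{t+1}-e_t\|\le\eta_t\big(\tilde B+M_H\|e_t\|\big).\tag{5}$$

**Step 2: Length of the Path**

Let $u_t=\tilde B/M_H+\sum_{k<t}\|e_{k+1}-e_k\|$. Since $e_0=0$, we have $\tilde B+M_H\|e_t\|\le M_Hu_t$. Thus (5) gives $u_{t+1}\le(1+\eta_tM_H)\,u_t$. Applying this first inside the window and then before it,

$$\|e_{t_2}-e_{t_1}\|\le u_{t_2}-u_{t_1}\le\Big(\frac{\Gamma_{t_2}}{\Gamma_{t_1}}-1\Big)u_{t_1}\le(\Gamma_{t_2}-\Gamma_{t_1})\,u_0 .$$

This is (3). It implies (4) because $\Gamma_{t_1}\ge1$ and $\Gamma_{t_2}\le e^{M_H\eta_{\max}t_2}$. ∎

**Remark 4.2.** The shorter argument also strengthens the result.

- It does not use the TIM assumptions (A1) (Lipschitz gradients), (A3) ($\eta_t\le1/L_H$) or (A5) (bounded gradients).
- Bound (3) holds for each run, not only in expectation.
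- The endpoint terms in (3) are subtracted, whereas in (4) they are added. For a one-step window $[t,t+1]$, the bound is $\eta_t\tilde B\,\Gamma_t$, which vanishes with $\eta_t$.

## 5 Counterexamples and Tightness

This section examines the statement of Theorem 4.1. None of it is needed for the proof.

### 5.1 Necessity of the Corrections

**Proposition 5.1 (Failure of the Printed Statement).** *If any one row of Table 1 is returned to its printed form, inequality (4) can fail, even when (A1), (A3) and (A5) also hold.*

*Proof.* Take $\Theta=[-2,2]$, two training points, full batches $S_t=\{1,2\}$, and $j=1$. All learning rates equal $1$, except that $\eta_1=K>1$ in case (c). Table 2 gives the gradients and the sequences computed from (1) and (2), starting at $t=0$.

Table 2: One counterexample for each row of Table 1.

| | $g(z_1;\theta)$ | $g(z_2;\theta)$ | $\theta^{[t]}$ | $\theta^{[t]}_{-j}$ | $\hat d_t$ | Window | Error |
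|---|---|---|---|---|---|---|---|
| (a) | $\theta$ | $\theta$ | $1,0,0$ | $1,\frac12,\frac14$ | $0,\frac12,0$ | $[0,2]$ | $\frac14$ |
| (b) | $3\theta$ | $2$ | $2,-2,0,-1$ | $2,1,0,-1$ | $0,3,-\frac92,\frac94$ | $[2,3]$ | $\frac{27}4$ |
| (c) | $2\theta$ | $0$ | $1,0,0,0$ | $1,1,1,1$ | $0,1,1-K,0$ | $[2,3]$ | $K-1$ |

The gradients are affine on a bounded interval. Hence (A1) and (A5) hold, (A7) holds with $M_H=3$, and (A2) holds with every $L_H>0$. Each choice of $L_H$ below satisfies (A3).

(a) The two Hessians coincide, so the printed (A4) holds with $\epsilon_H=0$. Take $M=1$ and let $L_H\to0$. The right side of (4) tends to $0$, while the error is $1/4$.

(b) Either normalization allows $\epsilon_H=3/2$. Since $d_2=d_3=0$, the printed (A6) holds with every $M>0$. Take $L_H=1$ and let $M\to0$. The right side tends to $0$, while the error is $27/4$.

(c) Either normalization allows $\epsilon_H=1$, and $M=1$ is valid at all steps. The printed $\eta_{\max}$ equals $1$. Take $L_H=1/K$ and let $K\to\infty$. The right side stays bounded, while the error is $K-1$. ∎

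Each example also satisfies all the printed hypotheses together, so each refutes the literal Theorem B.1. The bounded domain is inessential. To obtain $\Theta=\mathbb R$, let each second derivative decay to zero at rate $L_H$ outside $[-2,2]$. The gradients then remain bounded.

### 5.2 Tightness of the Pathwise Bound

**Proposition 5.2 (Optimal Constant).** *Theorem 4.1 becomes false if the right side of (3) is multiplied by any fixed constant smaller than $1$.*

*Proof.* Take $\Theta=[0,1]$, $\theta^{[0]}=1$, and positive learning rates. Let $S_0=\{j\}$ with $g(z_j;\theta)=1/\eta_0$. Let every later batch consist of one other point, with gradient $\theta^2-\theta$. For $t\ge1$ we have $\theta^{[t]}=0$, $\theta_{-j}^{[t]}=1$ and $H^{[t]}=-1$.

The assumptions hold with $M=M_H=1$, $L_H=2$ and $\epsilon_H=0$, so $\tilde B=1$. For $t\ge1$, we have $d_t=1$ and $\hat d_t=\Gamma_t/(1+\eta_0)$. On every window with $t_1\ge1$, the error therefore equals the right side of (3) divided by $1+\eta_0$. Let $\eta_0\to0$. ∎

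## 6 Conclusion

The TIM error bound follows from one integral identity and one multiplicative inequality for the length of the error path. The argument keeps the original constants, drops three assumptions, and yields a tight pathwise bound. The printed statement needs three corrections, all of which its original proof already uses implicitly.

## References

Anonymous. How data influence changes in training? Time-varying influence measurement. Manuscript under double-blind review, n.d.

Richard Bellman. The stability of solutions of linear differential equations. *Duke Mathematical Journal*, 10(4):643–647, 1943.

Dean S. Clark. Short proof of a discrete Gronwall inequality. *Discrete Applied Mathematics*, 16(3):279–281, 1987.

Junwei Deng, Pingbang Hu, Suliang Jin, Hao Lu, Jiachen T. Wang, Shichang Zhang, and Jiaqi W. Ma. How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. *arXiv:2605.18814*, 2026.

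Satoshi Hara, Atsushi Nitanda, and Takanori Maehara. Data cleansing for models trained with SGD. *Advances in Neural Information Processing Systems*, 32, 2019.

Moritz Hardt, Benjamin Recht, and Yoram Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.

Andrea Schioppa, Katja Filippova, Ivan Titov, and Polina Zablotskaia. Theoretical and practical perspectives on what influence functions do. *Advances in Neural Information Processing Systems*, 36, 2023.

Yunxiao Shi, Shuo Yang, Yixin Su, Rui Zhang, and Min Xu. Cross-epoch bias in SGD-based leave-one-out influence: Analysis and accumulative correction. *arXiv:2510.26185*, 2025 (revised version).

Jiachen T. Wang, Dawn Song, James Zou, Prateek Mittal, and Ruoxi Jia. Capturing the temporal dependence of training data influence. In *International Conference on Learning Representations*, 2025.

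Jie Xu and Zihan Wu. Dynamic Influence Tracker: Measuring time-varying sample influence during training. *arXiv:2502.10793*, 2025.

## A Error Bound under the Printed Assumptions

If $M$ and $\eta_{\max}$ cover only the window, the bound must account for the error already present at $t_1$. The same two steps do this.

**Theorem A.1 (Window-Only Assumptions).** *Assume (A2) and (A7). For $t_1\le t<t_2$, suppose that $\|d_t\|\le M$, $\eta_t\le\eta_{\max}$ and $|S_t|\ge b\ge1$. Then*

$$\Big\|\Delta\theta_{-j}^{[t_1,t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}\Big\|\le\Big(\frac{L_HM^2}{2M_H}+\frac Mb+\|e_{t_1}\|\Big)\Big(e^{M_H\eta_{\max}(t_2-t_1)}-1\Big).$$

*Proof.* We have $H^{[t]}-\nabla F_t(\theta^{[t]})=\mathbf 1_{j\in S_t}\nabla^2\ell(z_j;\theta^{[t]})/|S_t|$. Step 1 therefore gives (5) inside the window with $\epsilon_H=M_H/b$. For $t_1\le t\le t_2$, set

$$u_t=\frac{\tilde B}{M_H}+\|e_{t_1}\|+\sum_{t_1\le k<t}\|e_{k+1}-e_k\|.$$

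Again $\tilde B+M_H\|e_t\|\le M_Hu_t$, so $u_{t+1}\le(1+\eta_tM_H)u_t$ inside the window. Hence

$$\|e_{t_2}-e_{t_1}\|\le u_{t_2}-u_{t_1}\le\big(e^{M_H\eta_{\max}(t_2-t_1)}-1\big)u_{t_1}.\qquad∎$$

The inherited error satisfies $\|e_{t_1}\|\le M+\|\hat d_{t_1}\|$, and $\hat d_{t_1}$ can be computed from the recorded run without retraining.
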